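# Inference with Choice Functions under Path Independence and Affine Invariance Is Undecidable

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether the consequences of finitely many previous choices can be computed. Under the coherence axioms of De Bock and De Cooman they can, by an algorithm of Decadt, De Bock and De Cooman. We prove that under the weaker classical axioms of non-emptiness, dominance, path independence and affine invariance, they cannot. Already with two states, there is a fixed finite assessment with rational rewards whose natural extension is exactly as hard as the halting problem. With three or more states, inference remains undecidable if continuity is imposed as well, even when each previous choice involves at most five options. We also locate the source of the difficulty. For finite assessments with rational rewards, the two axiom systems have the same notion of consistency. For continuous choice functions, they differ only in whether options may be rescaled separately, and allowing this restores decidability.

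## 1 Introduction

Someone who maximises expected utility with respect to a known probability can be advised on any decision problem. Often, however, no probability is available, and we only have a record of options that were rejected in the past. Choice functions are a natural model for such information, as they accommodate both the classical decision rule and several of its imprecise-probabilistic counterparts [15,17]. Rationality axioms then link past decisions to future ones. The rejections that the axioms force upon us make up the *natural extension* of the record.

Which axioms should be used? The classical candidates are Plott's path independence [11], the independence axiom of expected utility theory, and respect for dominance. Versions of them appear in the theory of Seidenfeld, Schervish and Kadane [15]. Van Camp et al. [18,19] took them as the definition of coherence and developed the corresponding natural extension [20]. We will call this notion *weak coherence*. De Bock and De Cooman [4,5] later proposed a stronger notion, based on an axiom for combining rejections. For that notion, Decadt, De Bock and De Cooman [6] reduced inference to finitely many linear feasibility problems. Their method has since been improved [8] and adapted to E-admissibility [7]. To our knowledge, neither an algorithm nor an impossibility result was available for weak coherence.

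We show that no algorithm exists. This needs only two states and one fixed finite list of previous choices, all of which agree with a single expected utility maximiser. With three states, the obstruction survives the addition of continuity, and hence applies to every axiom system in between. It also rules out any algorithmic revealed preference test for these axioms. The combination axiom was introduced for reasons of interpretation, but some strengthening of the classical axioms thus turns out to be necessary if inference is to be computable at all.

Section 2 recalls the two sets of axioms and Section 3 their natural extensions. In Section 4 we show that they agree on the consistency of finite rational assessments. Sections 5 and 6 contain the undecidability results, without and with continuity. Section 7 isolates the part of the combination axiom that restores decidability, and Section 8 concludes. All proofs are in the Appendix.

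## 2 Choice functions

Let $\mathcal X=\{1,\dots,d\}$ be a finite set of states. An *option* is a vector $u\in\mathscr V:=\mathbb R^d$, whose components are its rewards in the different states. We write $u\le v$ for the componentwise order, and $u<v$ if moreover $u\ne v$. The set of all finite subsets of $\mathscr V$ is denoted by $\mathscr Q$. Options, and collections of them, are called *rational* if all their rewards are rational numbers. A *homothety* is a map $u\mapsto\lambda u+w$ with $w\in\mathscr V$ and $\lambda>0$, and we call $\lambda$ its *factor*.

A *choice function* is a map $C\colon\mathscr Q\to\mathscr Q$ with $C(A)\subseteq A$ for all $A$. The options in $A\setminus C(A)$ are *rejected* from $A$.

*Example 1.1.* An investor can buy units of a contract with rewards $e:=(1,-1)$. She is offered zero, one or two units, and all we learn is that she does not settle for zero. So her choice function satisfies $0\notin C(\{0,e,2e\})$. ◊

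**Definition 1.** A choice function $C$ is *weakly coherent* if, for all $A,B\in\mathscr Q$, $u,v,w\in\mathscr V$ and $\lambda>0$:

- $\mathrm W_0$. if $A\neq\emptyset$ then $C(A)\ne\emptyset$;
- $\mathrm W_1$. if $u<v$ then $u\notin C(\{u,v\})$;
- $\mathrm W_2$. if $A\subseteq B$ then $A\setminus C(A)\subseteq B\setminus C(B)$;
- $\mathrm W_3$. if $C(B)\subseteq A\subseteq B$ then $C(A)\subseteq C(B)$;
- $\mathrm W_4$. $C(\lambda A+w)=\lambda C(A)+w$.

We denote the class of weakly coherent choice functions by $\mathcal W$.

These are the axioms of [18,19,20]. Axiom $\mathrm W_2$ is Sen's condition $\alpha$ [16] and $\mathrm W_3$ is Aizerman's condition. Together they are equivalent to path independence, $C(A\cup B)=C(C(A)\cup B)$ [1,11]. Axiom $\mathrm W_4$, which we call *affine invariance*, is the vector space form of the independence axiom for lotteries [18, Section 3].

As in [6], we associate with $C$ its set of desirable option sets
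$$K_C:=\{A\in\mathscr Q: 0\notin C(A\cup\{0\})\}.$$
Under $\mathrm W_4$, an option $u\in B$ is rejected from $B$ exactly when $(B-u)\setminus\{0\}\in K_C$. Let $\mathbb R^{n,+}$ be the set of non-zero vectors in $\mathbb R^n$ with non-negative components.

**Definition 2** ([5,6]). A choice function $C$ is *coherent* if it satisfies $\mathrm W_0$, $\mathrm W_1$, $\mathrm W_2$, the case $\lambda=1$ of $\mathrm W_4$, and the combination axiom

- $\mathrm C_3$. if $A,B\in K_C$ and $(\lambda_{uv},\mu_{uv})\in\mathbb R^{2,+}$ for all $u\in A$ and $v\in B$, then $\{\lambda_{uv}u+\mu_{uv}v:u\in A,\ v\in B\}\in K_C$.

Every coherent choice function is weakly coherent [4, Section 6]. Choosing the undominated options for a strict partial vector order that extends $<$ yields a coherent choice function [4,5]. Maximising expected utility for a strictly positive probability mass function is a special case.

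## 3 Natural extension

We summarise previous choices in an *assessment* $\mathcal A\subseteq\mathscr Q$. Whenever $u$ has been rejected from $B$, we put $(B-u)\setminus\{0\}$ in $\mathcal A$. What follows from $\mathcal A$ depends on the class of choice functions that the axioms allow.

**Definition 3.** For a class $\mathcal D$ of choice functions, the *natural extension* of $\mathcal A$ in $\mathcal D$ is
$$\operatorname{Ex}_{\mathcal D}(\mathcal A):=\bigcap\{K_C: C\in\mathcal D,\ \mathcal A\subseteq K_C\},$$
where an empty intersection equals $\mathscr Q$. For the class of coherent choice functions we write $\operatorname{Ex}(\mathcal A)$. We call $\mathcal A$ *(weakly) consistent* if $\mathcal A\subseteq K_C$ for some (weakly) coherent $C$.

Deciding whether $u$ must be rejected from a new set $B$ therefore means deciding whether $(B-u)\setminus\{0\}$ lies in the natural extension. For coherence, this is settled by the following result.

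**Theorem 1** ([6, Section 5]). *Let $\mathcal A=\{A_1,\dots,A_n\}$ and $S\in\mathscr Q$. Then $S\in\operatorname{Ex}(\mathcal A)$ if and only if one of the following holds:*

1. *some $s\in S$ satisfies $s>0$;*
2. *$n\ge1$, and for each $(u_1,\dots,u_n)\in A_1\times\dots\times A_n$ there are $s\in S\cup\{0\}$ and $\boldsymbol\lambda\in\mathbb R^{n,+}$ with $\sum_j\lambda_ju_j\le s$.*

Under weak coherence, one reasons by adding auxiliary options, rejecting them, and removing them again. We say that $F\in\mathscr Q$ is *$\mathcal A$-covered by* $S\in\mathscr Q$ if
$$(\forall u\in F)(\exists A\in\mathcal A)(\exists\lambda>0)\quad u+\lambda A\subseteq F\cup S.$$
Let $\mathcal A^+:=\mathcal A\cup\{\{v\}:v>0\}$. The next result is essentially the description of the natural extension in [20]. We prove it in the form that we need.

**Proposition 2.** *Let $\mathcal A$ be weakly consistent. Then $S\in\operatorname{Ex}_{\mathcal W}(\mathcal A)$ if and only if some $F\in\mathscr Q$ with $0\in F$ is $\mathcal A^+$-covered by $S$.*

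*Example 1.2.* For the investor, $\mathcal A=\{\{e,2e\}\}$. The set $F=\{0,e\}$ is covered by $\{2e,3e\}$, so she must also reject $0$ when offered zero, two or three units.

In contrast, $\{e\}\notin\operatorname{Ex}_{\mathcal W}(\mathcal A)$. Indeed, suppose that $F\ni0$ is $\mathcal A^+$-covered by $\{e\}$, and let $u\in F$ maximise $(u_1+u_2,u_1)$ lexicographically. The corresponding set $u+\lambda A$ is disjoint from $F$, so it equals $\{e\}$. Then $A$ is a positive singleton, which is impossible because $u_1+u_2\ge0$. ◊

## 4 Consistency for finite assessments

Before drawing inferences from an assessment, we should check that it is consistent. Here the weaker axioms cause no difficulty.

**Theorem 3.** *For a finite rational assessment $\mathcal A$, the following are equivalent:*

1. *$\mathcal A$ is weakly consistent;*
2. *$\mathcal A$ is consistent;*
3. *there is a strictly positive probability mass function $p$ such that every $A\in\mathcal A$ contains an option $a$ with $p\cdot a>0$.*

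So the algorithm of [6] also decides weak consistency. If the third statement fails, our proof produces a finite set from which every option must be rejected. It is related to the perceptron cycling theorem [2]. The restriction to rational rewards is needed.

**Proposition 4.** *For $d=2$, the assessment $\{\{e,\sqrt2e\},\{-e,-\sqrt2e\}\}$ is weakly consistent but not consistent.*

## 5 Undecidability of the natural extension

One might now hope to reduce inference to consistency. But an assessment cannot express that an option is *not* rejected, and the two problems turn out to be very different.

**Theorem 5.** *For every $d\ge2$ there is a finite, rational and consistent assessment $\mathcal A$ for which it is undecidable whether a given rational $S\in\mathscr Q$ belongs to $\operatorname{Ex}_{\mathcal W}(\mathcal A)$. More precisely, this problem is many-one equivalent to the halting problem.*

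The existence of a set $F$ of bounded size in Proposition 2 is decidable. Hence no computable function of $S$ bounds the number of auxiliary options that are needed to justify a rejection.

To prove the theorem, we read each $A\in\mathcal A$ as a rule: if all the options in $u+\lambda A$ have been reached, then so has $u$. With $\lambda=1$, such rules define the monotone cellular automata of bootstrap percolation [3]. We use them to write down the run of a machine whose input is encoded in $S$. The difficulty is that $\mathrm W_4$ lets each rule act at every location and every scale, so that unintended applications have to be excluded. We achieve this by storing the run in the prime factorisations of the rewards and using a finiteness theorem of Mahler [9].

## 6 Adding continuity

The proof of Theorem 5 uses choice functions that are sensitive to the arithmetic of the rewards. The usual way to rule out such behaviour is to require that the choice function has a closed graph.

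**Definition 4.** A choice function $C$ is *continuous* if $u\in C(A)$ whenever non-empty sets $A_n\in\mathscr Q$ converge to $A\in\mathscr Q$ in Hausdorff distance and options $u_n\in C(A_n)$ converge to $u$.

Our main result shows that, with three states, this does not help.

**Theorem 6.** *For every $d\ge3$ there is a finite, rational and consistent assessment $\mathcal A$, whose sets contain at most four options each, with the following property. There is no algorithm that halts on every rational $S\in\mathscr Q$ and*

1. *answers yes whenever $S\in K_C$ for all $C$ that satisfy $\mathrm W_2$–$\mathrm W_4$ and $\mathcal A\subseteq K_C$;*
2. *answers no whenever $S\notin K_C$ for some continuous weakly coherent $C$ with $\mathcal A\subseteq K_C$.*

In terms of previous choices, $\mathcal A$ consists of finitely many rejections from sets of at most five options. The theorem leaves the answer free in all cases other than the two listed. It therefore applies to a whole range of axiom systems.

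**Corollary 7.** *Let $d\ge3$, and let $\mathcal D$ be any class of choice functions satisfying $\mathrm W_2$–$\mathrm W_4$ that includes all continuous weakly coherent ones. For the assessment of Theorem 6, it is undecidable whether a rational $S$ belongs to $\operatorname{Ex}_{\mathcal D}(\mathcal A)$.*

Nor can the axioms be tested against exactly observed choices.

**Corollary 8.** *Let $d$ and $\mathcal D$ be as in Corollary 7, or let $d\ge2$ and $\mathcal D=\mathcal W$. Given finitely many rational option sets $V_i\subseteq B_i$, it is undecidable whether some $C\in\mathcal D$ satisfies $C(B_i)=V_i$ for all $i$.*

Theorem 6 needs an encoding that tolerates perturbations. We perform each step of the computation at one third of the scale of the previous one, a layout that resembles Robinson's tilings of the hyperbolic plane [12]. If the machine stops without accepting, we construct a piecewise linear utility function that respects every assessed rejection, at all locations and scales, with a margin proportional to the scale. This margin yields a continuous choice function.

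## 7 Restoring decidability

What is it in $\mathrm C_3$ that makes inference possible? Axiom $\mathrm W_4$ lets us rescale the options of a desirable option set by a common factor. Axiom $\mathrm C_3$ also lets us rescale them separately:

- $\mathrm S$. if $A\in K_C$ and $\lambda_u>0$ for all $u\in A$, then $\{\lambda_uu:u\in A\}\in K_C$.

*Example 1.3.* Halving the second option in $\{e,2e\}$ shows that, under $\mathrm S$, the investor must prefer one unit to none. Weak coherence alone did not yield this conclusion. ◊

For continuous choice functions, this is the entire difference between the two theories.

**Theorem 9.** *A continuous choice function is coherent if and only if it is weakly coherent and satisfies $\mathrm S$. If $\mathcal S$ is the class of these choice functions, then $\operatorname{Ex}_{\mathcal S}(\mathcal A)=\operatorname{Ex}(\mathcal A)$ for every finite assessment $\mathcal A$.*

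So for continuous weakly coherent choice on three or more states, inference from finite rational assessments is undecidable without $\mathrm S$, while with $\mathrm S$ it is carried out by the algorithm of [6].

## 8 Conclusion and future work

The classical axioms determine a most conservative way to infer new choices from previous ones, but no algorithm implements it. The obstruction occurs for fixed finite assessments on two states. On three states it persists under continuity, so any stronger axiom system with decidable inference must exclude some continuous weakly coherent behaviour. Under continuity, separate rescaling is enough, and it leads exactly to the coherence of De Bock and De Cooman.

Three cases remain open. We do not know whether inference is decidable for continuous weakly coherent choice on two states. We also do not know what happens if $\mathrm S$ is added to weak coherence without continuity, or if the convexity axiom of [15,18] is added instead. Finally, our results concern exact inference. It would be useful to know what can be computed when a prescribed tolerance is allowed in the assessed rewards.

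## Appendix

We begin with one tool for proving rejections and two for constructing choice functions.

**Lemma 10.** *Suppose that $C$ satisfies $\mathrm W_2$–$\mathrm W_4$, that $\mathcal A\subseteq K_C$, and that $F$ is $\mathcal A$-covered by $B$. Then $C(B)\cap F=\emptyset$. In particular, if $F\ni0$ is $\mathcal A$-covered by $S$, then $S\in K_C$.*

*Proof.* By $\mathrm W_4$, each $u\in F$ is rejected from a set $\{u\}\cup(u+\lambda A)\subseteq F\cup B$. By $\mathrm W_2$, it is rejected from $F\cup B$. So $C(F\cup B)\subseteq B\setminus F$, and $\mathrm W_3$ gives $C(B)\subseteq C(F\cup B)$. For the last claim, take $B=S\cup\{0\}$. ∎

The next construction goes back to Aizerman and Malishevski [1]. The *pullback* of a preorder $\preceq$ along a homothety $H$ ranks $u$ and $v$ as $\preceq$ ranks $H(u)$ and $H(v)$.

**Lemma 11.** *Let $\mathcal R$ be a non-empty set of total preorders on $\mathscr V$ whose strict parts extend $<$, and suppose that $\mathcal R$ is closed under pullbacks. Let $C(B)$ consist of the options that are greatest in $B$ for at least one member of $\mathcal R$. Then $C$ is weakly coherent.*

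*In particular, let $\preceq$ be a total preorder whose strict part $\prec$ extends $<$, and suppose that*
$$(\forall A\in\mathcal A)(\forall u\in\mathscr V)(\forall\lambda>0)(\exists a\in A)\quad u\prec u+\lambda a.\tag{1}$$
*Then some weakly coherent $C$ with $\mathcal A\subseteq K_C$ chooses all the $\preceq$-greatest options of every set.*

*Proof.* Axioms $\mathrm W_0$, $\mathrm W_1$ and $\mathrm W_2$ are immediate. Axiom $\mathrm W_4$ holds because the homotheties form a group. For $\mathrm W_3$, let $C(B)\subseteq A\subseteq B$ and let $u$ be greatest in $A$ for some member of $\mathcal R$. A greatest element of $B$ for that member lies in $C(B)\subseteq A$. Hence $u$ is also greatest in $B$.

For the second part, let $\mathcal R$ consist of the pullbacks of $\preceq$. By (1), none of them makes $0$ greatest in $A\cup\{0\}$ for any $A\in\mathcal A$. ∎

**Lemma 12.** *Let $f\colon\mathscr V\to\mathbb R$ be Lipschitz and let $\theta,\delta>0$. Suppose that $f(u+v)\ge f(u)+\theta\sum_iv_i$ for all $u$ and all $v\ge0$, and that*
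$$\max_{a\in A}f(u+\lambda a)\ge f(u)+\delta\lambda\quad\text{for all }A\in\mathcal A,\ u\in\mathscr V,\ \lambda>0.\tag{2}$$
*Then some continuous weakly coherent $C$ with $\mathcal A\subseteq K_C$ chooses all the maximisers of $f$ in every set.*

*Proof.* For a homothety $H$ with factor $\lambda$, let $f_H:=(f\circ H-f(H(0)))/\lambda$. These functions vanish at $0$ and have a common Lipschitz constant. By the Arzelà–Ascoli theorem, their closure $\mathcal F$ under locally uniform convergence is compact. Each member of $\mathcal F$ satisfies both assumed inequalities, with the same $\theta$ and $\delta$.

Each map $\psi\mapsto\psi_H$ is continuous and preserves the set of all $f_{H'}$, so it preserves $\mathcal F$. Lemma 11 therefore shows that
$$C(B):=\bigcup_{\psi\in\mathcal F}\operatorname*{arg\,max}_B\psi$$
is weakly coherent. Inequality (2) with $u=0$ and $\lambda=1$ gives $\mathcal A\subseteq K_C$. The maximisers of $f$ are chosen because $f-f(0)\in\mathcal F$.

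Finally, let $A_n\to A$ and $u_n\to u$, where $u_n$ maximises $\psi_n\in\mathcal F$ on $A_n$. Then $u\in A$, and along a subsequence $\psi_n\to\psi\in\mathcal F$. Any $v\in A$ is a limit of options $v_n\in A_n$, and $\psi_n(u_n)\ge\psi_n(v_n)$ gives $\psi(u)\ge\psi(v)$. So $u\in C(A)$. ∎

**Proof of Proposition 2.** A weakly coherent $C$ with $\mathcal A\subseteq K_C$ also has $\mathcal A^+\subseteq K_C$. Sufficiency therefore follows from Lemma 10.

For necessity, let $C^*(B)$ consist of those $u\in B$ that lie in no finite set that is $\mathcal A^+$-covered by $B$. By Lemma 10, $C(B)\subseteq C^*(B)$ for any $C$ as above. Such a $C$ exists, so $C^*$ satisfies $\mathrm W_0$. Using singletons for $F$, we see that $C^*$ satisfies $\mathrm W_1$ and $\mathcal A\subseteq K_{C^*}$. Axioms $\mathrm W_2$ and $\mathrm W_4$ follow directly from the definition.

For $\mathrm W_3$, let $C^*(B)\subseteq A\subseteq B$ and $u\in A\setminus C^*(B)$. Each option in $\{u\}\cup(B\setminus A)$ lies in a finite set that is covered by $B$. The union of these sets includes $B\setminus A$, so it is covered by $A$. Hence $u\notin C^*(A)$.

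Thus $S\in\operatorname{Ex}_{\mathcal W}(\mathcal A)$ implies $0\notin C^*(S\cup\{0\})$. Some $F\ni0$ is then covered by $S\cup\{0\}$, and hence by $S$. ∎

**Proof of Theorem 3.** Maximising expected utility shows that 3 implies 2, and 2 implies 1 because coherence implies weak coherence.

Suppose that 1 holds, with choice function $C$, and that 3 fails. By $\mathrm W_4$ we may assume that all rewards are integers. Let $\mathcal A'\subseteq K_C$ consist of $\mathcal A$ and the singletons of the $d$ unit vectors. Since 3 fails,
$$(\forall p\in\mathbb R^d)(\exists A\in\mathcal A')(\forall a\in A)\quad p\cdot a\le0,\tag{3}$$
where a singleton does the job if $p$ has a non-positive component. Let $U:=\bigcup\mathcal A'$ and
$$F:=\mathbb Z^d\cap\Big\{\sum_{a\in U}t_aa: t\in[-1,1]^U\Big\}.$$
This set is finite and contains $0$.

Given $u\in F$, let $t\in[-1,1]^U$ minimise $\frac12\sum_at_a^2$ subject to $\sum_at_aa=u$. All constraints are affine, so there is a Lagrange multiplier $p\in\mathbb R^d$ such that $t$ minimises $\sum_a(\frac12t_a^2-t_a\,p\cdot a)$ on $[-1,1]^U$ [13, Section 28]. Hence $t_a$ is the point of $[-1,1]$ nearest to $p\cdot a$.

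Take $A$ from (3) for this $p$. For every $a\in A$ we have $t_a\in[-1,0]$, so we can increase $t_a$ by one, and therefore $u+a\in F$. Thus $F$ is $\mathcal A'$-covered by itself. Lemma 10 gives $C(F)=\emptyset$, contradicting $\mathrm W_0$. ∎

**Proof of Proposition 4.** Any selection of one option from each of the two sets has a positive linear combination equal to $0$. So $\emptyset\in\operatorname{Ex}(\mathcal A)$ by Theorem 1, and $\mathcal A$ is not consistent.

Order the field $\mathbb Q(\sqrt2)$ through its embedding in $\mathbb R$ that sends $\sqrt2$ to $-\sqrt2$. Choose an ordered basis of $\mathbb R$ over this field, and order $\mathbb R$ lexicographically by coefficients. This gives a translation-invariant total order $\prec'$ on $\mathbb R$ in which $\lambda$ and $\sqrt2\lambda$ have opposite signs for every $\lambda\ne0$. Compare options first by $u_1+u_2$, in the usual order, and break ties by comparing $u_1$ under $\prec'$. This order satisfies (1), so Lemma 11 applies. ∎

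### Machines and rules

A *queue machine* has a finite set $I$ of internal states, an initial state $q_0$, a finite alphabet $\Delta$ disjoint from $I$, and a partial map
$$\mathrm{next}\colon I\times\Delta\to I\times(\Delta\cup\Delta^2).$$
Suppose that the machine is in state $q$ and that its queue starts with $c$. If $\mathrm{next}(q,c)=(q',m)$, it removes this $c$, appends $m$ and enters state $q'$. If $\mathrm{next}(q,c)$ is undefined, it halts.

One symbol $\top\in\Delta$ is only ever appended on its own, and inputs are non-empty words $\omega$ over $\Delta\setminus\{\top\}$. The machine *accepts* $\omega$ if it appends $\top$ at some step. It *refuses* $\omega$ if it halts without having done so.

These machines simulate Turing machines by rotating the tape through the queue; they are the clockwise Turing machines of [10]. Let $\varphi_i$ be the $i$th partial computable function. The set $\{i:\varphi_i(i)=0\}$ is many-one equivalent to the halting problem, and no decidable set separates it from $\{i:\varphi_i(i)=1\}$ [14]. We can therefore fix a queue machine $M$ with two properties:

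- **(M1)** the halting problem many-one reduces to acceptance by $M$;
- **(M2)** no decidable set contains all the accepted words and none of the refused ones.

We now describe the run of $M$ by derivation rules, which depend on a parameter $b\in\{1,3\}$. Introduce a blank $\circ$ and an end symbol $\#$, and pad every appended word $m$ on the right to length two with $\circ$. The *contents* are the elements of $I\cup\Delta\cup\{\circ,\#\}$. The *carries* are new symbols $\hat q$ and $\hat m$, one for each state and each padded word. Contents and carries together are called *labels*, and we identify them with $1,\dots,L$. Note that $L\ge3$.

A *fact* is a triple $\langle n,k,\sigma\rangle$ of a level $n\ge0$, a position $k\in\mathbb Z$ and a label $\sigma$. The *initial facts* for $\omega$ spell $q_0\omega\#$ on level $0$, in positions $|\omega|+1,\dots,1,0$. For all $n$ and $k$ we have the following rules.

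- *Start.* For $q\in I$, the premise $\langle n,k,q\rangle$ yields $\langle n+1,bk,\hat q\rangle$.
- *Sweep.* For each line of the table below, the first premise $\langle n,k,c\rangle$ and the second premise $\langle n+1,bk+b,\chi\rangle$ together yield $\langle n+1,bk+b-i,o_i\rangle$ for $1\le i\le|o|$. They also yield $\langle n+1,bk,\chi'\rangle$ if $\chi'$ is present.

| carry $\chi$ | content $c$ | output word $o$ | new carry $\chi'$ |
|---|---|---|---|
| $\hat q$ | $\circ$ | empty | $\hat q$ |
| $\hat q$ | $c\in\Delta$ with $\mathrm{next}(q,c)=(q',m)$ | $q'\circ^{b-1}$ | $\hat m$ |
| $\hat m$ | $c\in\Delta\cup\{\circ\}$ | $c\,\circ^{b-1}$ | $\hat m$ |
| $\hat m$ | $\#$ | $m\#$ | none |

**Lemma 13.** *A fact with label $\top$ is derivable from the initial facts for $\omega$ if and only if $M$ accepts $\omega$. For $b=3$, there is then such a fact in position $2$. If $M$ refuses $\omega$, only finitely many facts are derivable.*

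*Proof.* We claim that, if $M$ runs for at least $n$ steps, the derivable content facts on level $n$ spell a word $q\,\omega'\#$ in consecutive decreasing positions. Here $q$ is the state after $n$ steps, and $\omega'$ is the queue with some blanks inserted. For $b=3$, the symbol $\#$ is moreover in position $0$.

This holds for $n=0$. Assume it for $n$. Facts on level $n+1$ can be derived only from contents on level $n$ and carries on level $n+1$. Exactly one start rule applies, after which the sweep rules process the positions one by one in a unique way. They skip the leading blanks and read the first symbol $c$ of the queue.

If $\mathrm{next}(q,c)=(q',m)$, they write $q'$, copy the rest of $\omega'$ and write $m\#$, all in consecutive positions and with blanks inserted as indicated. For $b=3$, the word $m\#$ occupies positions $2,1,0$. This proves the claim for $n+1$.

If $\mathrm{next}(q,c)$ is undefined, level $n+1$ receives finitely many carries and no contents, and all later levels remain empty. All three statements follow. ∎

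### From rules to assessments

A *layout* consists of a finite set of options $\Phi$, distinct options $\ell_1,\dots,\ell_L$ outside $\Phi$, an option $z_\top$, and homotheties $H_{n,k}$ for $n\ge0$ and $k\in\mathbb Z$. We require the following:

- **(L1)** $H_{0,0}$ is the identity and $H_{n,k}\circ H_{1,j}=H_{n+1,bk+j}$;
- **(L2)** the options $H_{n,k}(v)$, with $v\in\Phi\cup\{\ell_1,\dots,\ell_L\}$, are distinct for distinct $(n,k,v)$;
- **(L3)** $H_{n,k}(z_\top)=0$ whenever $b=1$ or $k=2$.

Let $G$ be the set of the options in (L2). We call $H_{n,k}(\Phi)$ a *frame*. The fact $\langle n,k,\sigma\rangle$ has the *marker* $H_{n,k}(\ell_\sigma)$ and the *cluster* $H_{n,k}(\Phi\cup\{\ell_\sigma\})$.

For each of the finitely many rules with $n=k=0$, let $P$ consist of the cluster of its first premise and the marker of its second premise, if there is one. For each option $z$ in the cluster of one of its conclusions, we call $(P,z)$ a *pattern*. We add one *final pattern*, $(\Phi\cup\{\ell_\top\},z_\top)$. Note that $\Phi\subseteq P$ in every pattern. The assessment of the layout is
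$$\mathcal A:=\{P-z:(P,z)\text{ is a pattern}\}.$$
It is finite and does not depend on $\omega$. Let $S_\omega$ be the union of the clusters of the initial facts, and let $Z_\omega\supseteq S_\omega$ be the union of the clusters of all derivable facts.

**Lemma 14.** *For any layout, the following hold.*

1. *If $M$ accepts $\omega$, then $S_\omega\in K_C$ for all $C$ that satisfy $\mathrm W_2$–$\mathrm W_4$ and $\mathcal A\subseteq K_C$.*
2. *If $M$ does not accept $\omega$ and a pattern $(P,z)$ satisfies $H_{n,k}(P)\subseteq Z_\omega$, then $H_{n,k}(z)\in Z_\omega$.*

*Proof.* By (L1), $H_{n,k}$ carries the clusters and markers of a rule at $(0,0)$ to those of the same rule at $(n,k)$. If $\lambda$ is its factor, then $H_{n,k}(P)=H_{n,k}(z)+\lambda(P-z)$.

For the first statement, take a finite derivation of a fact with label $\top$, in position $2$ if $b=3$. Let $F$ consist of $0$ and the clusters of the non-initial facts in this derivation. Then $F$ is $\mathcal A$-covered by $S_\omega$. For $0$ we use the final pattern and (L3), and for the other options we use the rules that derived them. Now apply Lemma 10.

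For the second statement, (L2) shows that a marker lies in $Z_\omega$ only if its fact is derivable. By Lemma 13, the pattern is therefore not the final one. So it comes from a rule whose premises at $(n,k)$ are derivable, and the conclusions of that rule are derivable too. ∎

### Two states

Mahler's theorem [9] says that, for any finite set of primes, the equation $\xi+\xi'=1$ has only finitely many solutions in the multiplicative group that they generate. Let $\Gamma$ be this group for the primes $2,3,5,7$.

**Lemma 15.** *There is an integer $r\ge1$ with the following property. If $\lambda>0$ and $\mu\in\mathbb R$ satisfy $\lambda2^i+\mu\in\Gamma$ for all $0\le i\le r$, then $\mu=0$.*

*Proof.* The numbers $x_i:=\lambda2^i+\mu$ satisfy $2x_i+x_{i+2}=3x_{i+1}$. Hence
$$\frac{2x_i}{3x_{i+1}}+\frac{x_{i+2}}{3x_{i+1}}=1\qquad(0\le i\le r-2),$$
with both terms in $\Gamma$. If $\mu\ne0$, the map $T\mapsto(\lambda T+\mu)/(2\lambda T+\mu)$ is injective, so these are $r-1$ distinct solutions. It suffices to take $r-1$ larger than the total number of solutions. ∎

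**Proof of Theorem 5.** Let $b=1$ and $e:=(1,-1,0,\dots,0)$. Choose a power $\tau$ of $3$ and a power $\kappa$ of $5$ that both exceed $\max\{2^r,7^L\}$, and put
$$\Phi:=\{2^ie:0\le i\le r\},\qquad\ell_\sigma:=7^\sigma e,\qquad z_\top:=0,\qquad H_{n,k}(u):=\tau^{-n}\kappa^ku.$$
This is a layout, with (L2) following from unique factorisation. Its assessment $\mathcal A$ is rational, and $\omega\mapsto S_\omega$ is computable.

For every pattern $(P,z)$, all the options in $P-z$ are positive multiples of $e$. This is clear for the final pattern. For the others, $z$ belongs to level $1$ and to a position $j\le0$, so its coefficient is smaller than $\min\{1,\kappa/\tau\}$. The options in the cluster of the first premise have coefficient at least $1$, and the marker of the second premise has coefficient greater than $\kappa/\tau$. In particular, $\mathcal A$ is consistent by Theorem 3.

If $M$ accepts $\omega$, then $S_\omega\in\operatorname{Ex}_{\mathcal W}(\mathcal A)$ by Lemma 14. Suppose now that it does not. We first show that, for all $A\in\mathcal A$, $u\in\mathscr V$ and $\lambda>0$,
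$$u+\lambda A\subseteq Z_\omega\ \Rightarrow\ u\in Z_\omega.\tag{4}$$

Write $A=P-z$ and $H(v):=u+\lambda(v-z)$, and assume that $H(P)\subseteq Z_\omega$. Then $H(e)$ is a multiple of $e$, so $H(v)=\lambda v+\mu e$ for some $\mu\in\mathbb R$. Since $H(\Phi)\subseteq G\subseteq\Gamma e$, Lemma 15 gives $\mu=0$.

The exponent of $2$ in the coefficient of any option in $G$ lies between $0$ and $r$. As $\lambda e$ and $2^r\lambda e$ both belong to $G$, the exponent of $2$ in $\lambda$ is zero. The option $2\lambda e\in G$ thus has exponent one, and must be of the form $H_{n,k}(2e)$. Hence $H=H_{n,k}$, and Lemma 14 gives $u=H(z)\in Z_\omega$. This proves (4).

Let $N(u):=0$ for $u\in Z_\omega$ and $N(u):=1$ otherwise. Preorder the options lexicographically by
$$\Big(\sum_iu_i,\ N(u),\ u_1\Big).$$
The strict part of this preorder extends $<$. It also satisfies (1). Indeed, adding $\lambda a$ with $a\in A\in\mathcal A$ preserves the first entry and increases the third, and by (4) there is some $a\in A$ for which it does not decrease the second. Since $0\notin Z_\omega$, the option $0$ is greatest in $S_\omega\cup\{0\}$. Lemma 11 now gives $S_\omega\notin\operatorname{Ex}_{\mathcal W}(\mathcal A)$.

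By (M1), the halting problem therefore reduces to membership in $\operatorname{Ex}_{\mathcal W}(\mathcal A)$. Conversely, for each $j$, the existence of a set $F$ as in Proposition 2 with at most $j$ elements is a finite disjunction of systems of rational linear equations and inequalities. This is decidable. So membership is recursively enumerable, and it reduces to the halting problem. ∎

### Three states

**Proof of Theorem 6.** We first let $d=3$.

*Step 1: the layout.* We use the coordinates
$$[t,s,y]:=(t+s+y,\ t-s+y,\ -2t+y)$$
and the norm $\|[t,s,y]\|:=\max\{|t|,|s|,|y|\}$. The option $u$ has coordinates
$$t=\tfrac16(u_1+u_2-2u_3),\qquad s=\tfrac12(u_1-u_2),\qquad y=\tfrac13(u_1+u_2+u_3),$$
so $\|u\|\le\max_i|u_i|$. Let $b=3$ and
$$\alpha:=\frac1{8L},\qquad\beta:=\frac\alpha{13},\qquad\eta:=\frac{\beta^2}{1000}.$$
Define $\Phi:=\{\phi_1,\phi_2\}$ and the rest of the layout by
$$\phi_1:=[-3,\tfrac18,\eta],\qquad\phi_2:=[-3-\beta,\tfrac18,\eta],\qquad\ell_\sigma:=[3,\tfrac18+\sigma\alpha,\eta],$$
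$$z_\top:=[-2,0,0],\qquad H_{n,k}(u):=3^{-n}(u+[k,0,0]).$$
Conditions (L1) and (L3) are immediate.

On level $n$, the $s$-coordinates lie in $3^{-n}[\frac18,\frac14]$ and are spaced $\alpha3^{-n}$ apart. Their distance to the $s$-coordinates on other levels is at least $3^{-n}/24\ge\alpha3^{-n}$. Options on level $n$ with the same $s$-coordinate differ in $t$ by at least $(1-\beta)3^{-n}$, except for the two options of one frame, which differ by $\beta3^{-n}$. This proves (L2). Writing $\rho(v):=3^{-n}$ for $v\in G$ on level $n$, it also shows that, for distinct $v,v'\in G$,
$$\|v-v'\|\ge\begin{cases}\beta\max\{\rho(v),\rho(v')\}&\text{always},\\ \alpha\max\{\rho(v),\rho(v')\}&\text{if }\{v,v'\}\text{ is not a frame}.\end{cases}\tag{5}$$

Consider a pattern $(P,z)$. The set $P$ consists of $\phi_1$, $\phi_2$, one option $\ell_\sigma$, and possibly one marker $H_{1,3}(\ell_\chi)$, which has $t=2$ and $y=\eta/3$. So $P$ has at most four elements and diameter at most $7$. Either $z=z_\top$, or $z$ has
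$$t\in[-1-\tfrac\beta3,\tfrac53],\qquad s\in[0,\tfrac1{12}],\qquad y=\tfrac\eta3.$$
This has two consequences.

- **(a)** For $p\in\{\phi_1,\phi_2,\ell_\sigma\}$, the option $p-z$ has $y\in[2\eta/3,\eta]$. For the remaining marker $p$, it has $y=0$ and $t\ge\frac13$.
- **(b)** The option $\ell_\sigma-z$ has $t\ge1$, the option $\phi_1-z$ has $t\le-1$, and both have $s,y\in[0,\frac14]$. In each state, their rewards therefore have opposite signs and absolute value at least $\frac12$.

For $0<\zeta\le\frac14$, the linear functional $g([t,s,y]):=y+\zeta t$ is the expectation for the mass function $(\frac13+\frac\zeta6,\frac13+\frac\zeta6,\frac13-\frac\zeta3)$, all of whose masses are at least $\frac14$. By (a), $g$ is positive on every option in every set of $\mathcal A$ when $\zeta$ is small. So $\mathcal A$ is consistent by Theorem 3.

If $M$ accepts $\omega$, then $S_\omega$ falls under case 1 of the theorem, by Lemma 14. We will show that if $M$ refuses $\omega$, then $S_\omega$ falls under case 2. Since $\omega\mapsto S_\omega$ is computable, the theorem then follows from (M2).

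*Step 2: a utility function.* Let $M$ refuse $\omega$. Then $Z:=Z_\omega$ is finite by Lemma 13. Each $v\in Z$ has $y=\eta\rho(v)$. Using this and (a), we can fix $\zeta\in(0,\frac14]$ so small that
$$0<g(v)\le2\eta\rho(v),\qquad0<g(p-z)\le2\eta,\qquad g(\phi_1-z)\ge\eta/2\tag{6}$$
for all $v\in Z$, all patterns $(P,z)$ and all $p\in P$. Put
$$\gamma:=\tfrac12\min_{v\in Z}\rho(v),\qquad\varepsilon(v):=\gamma\,(2\eta-g(v)),\qquad\delta:=\gamma\min g(p-z),$$
where the last minimum runs over all patterns and all $p\in P$. Then $0\le\varepsilon(v)\le\eta\rho(v)$ on $Z$, and $0<\delta\le g(p-z)/2\le\frac18$ for all patterns and all $p\in P$. Finally, define
$$\pi_i(u):=\tfrac12(u_i+g(u)),\qquad h(u):=\max_i\pi_i(u),$$
$$f(u):=\min\Big\{g(u),\ \min_{v\in Z}\big(h(u-v)-\varepsilon(v)\big)\Big\}.$$
The function $f$ is Lipschitz. It increases by $c$ when the constant $c$ is added to all rewards. For $w\ge0$, it satisfies
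$$f(u+w)\ge f(u)+\tfrac12g(w)\ge f(u)+\tfrac18\sum_iw_i.$$

*Step 3: localisation.* We claim that, for $u\in\mathscr V$ and $v\in Z$,
$$g(u)\ge0\ \text{ and }\ h(u-v)\le\varepsilon(v)\quad\Rightarrow\quad g(u)\le3\eta\rho(v)\ \text{ and }\ \|u-v\|\le20\eta\rho(v).\tag{7}$$
Let $w:=u-v$ and $\rho:=\rho(v)$. By (6) and because $g\le h$, we have
$$-2\eta\rho\le g(w)\le h(w)\le\eta\rho.$$
This gives the bound on $g(u)$, and also $\max_iw_i=2h(w)-g(w)\le4\eta\rho$. All masses are at least $\frac14$, so $g(w)\le\frac14\min_iw_i+\frac34\max_iw_i$. Hence $\min_iw_i\ge-20\eta\rho$, which proves (7).

Every $v\in Z$ has $\|v\|\ge\rho(v)/8>20\eta\rho(v)$. So (7) with $u=0$ shows that $f(0)=g(0)=0$. On the other hand, $f(v)\le-\varepsilon(v)\le0$ for $v\in Z$. Thus $0$ maximises $f$ on $S_\omega\cup\{0\}$. By Lemma 12, it only remains to verify (2).

*Step 4: a violation of (2) lies near $Z$.* Suppose that (2) fails. Then there are a pattern $(P,z)$ and a homothety $H$, with factor $\lambda$, such that
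$$\max_{p\in P}f(H(p))<f(H(z))+\delta\lambda.$$
After subtracting a constant option from $H$, we may assume that the maximum is $0$. Then
$$g(H(z))\ge f(H(z))>-\delta\lambda.\tag{8}$$
For each $p\in P$, it follows that
$$g(H(p))=g(H(z))+\lambda g(p-z)>\tfrac12\lambda\,g(p-z)>0.\tag{9}$$
Since $f(H(p))\le0$, there must be some $v_p\in Z$ that satisfies the first of the following inequalities, and (7) gives the second:
$$h(H(p)-v_p)\le\varepsilon(v_p),\qquad\|H(p)-v_p\|\le20\eta\rho(v_p).\tag{10}$$
For $p=\phi_1$, combining (6), (9) and (7) gives $\lambda\eta/4\le3\eta\rho(v_{\phi_1})$. So $\lambda\le12\rho(v_{\phi_1})$.

*Step 5: the options $v_p$ coincide or form an intended copy of $P$.* Let $\rho:=\max\{\rho(v_{\phi_1}),\rho(v_{\phi_2})\}$. By (10),
$$\|v_{\phi_1}-v_{\phi_2}-\lambda[\beta,0,0]\|\le40\eta\rho.$$
Hence $\|v_{\phi_1}-v_{\phi_2}\|\le(12\beta+40\eta)\rho<\alpha\rho$. By (5), the two options are equal or form a frame. In either case they are on the same level, and $v_{\phi_1}-v_{\phi_2}=\lambda_0[\beta,0,0]$ with $\lambda_0\in\{-\rho,0,\rho\}$. Moreover,
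$$|\lambda-\lambda_0|\le40\eta\rho/\beta<\rho.$$
Since $\lambda>0$, this excludes $\lambda_0=-\rho$.

If $\lambda_0=0$, let $H_0$ be the constant map with value $v_{\phi_1}$. If $\lambda_0=\rho$, then $v_{\phi_1}=H_{n,k}(\phi_1)$ for some $n$ and $k$ with $3^{-n}=\rho$, and we let $H_0:=H_{n,k}$. In both cases $H_0(\phi_1)=v_{\phi_1}$, and for all options $u$ and $u'$,
$$H(u)-H_0(u)=H(u')-H_0(u')+(\lambda-\lambda_0)(u-u').\tag{11}$$

For every $p\in P$ we have $H_0(p)\in G$ and $\rho(H_0(p))\ge\rho/3$. Taking $u=p$ and $u'=\phi_1$ in (11) gives
$$\|H(p)-H_0(p)\|\le20\eta\rho+7\cdot40\eta\rho/\beta\le300\eta\rho/\beta.$$
Together with (10), this yields
$$\|v_p-H_0(p)\|\le\frac{920\eta}\beta\max\{\rho(v_p),\rho(H_0(p))\}.$$
As $920\eta/\beta<\beta$, it follows from (5) that $v_p=H_0(p)$ for every $p\in P$.

Consequently $H_0(z)\in Z$. This is trivial if $H_0$ is constant, and otherwise it follows from Lemma 14.

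*Step 6: the contradiction.* Fix a state $i$. By (b) and (6), the numbers $\pi_i(\ell_\sigma-z)$ and $\pi_i(\phi_1-z)$ have opposite signs and absolute value at least $\frac14-\eta\ge\frac18$. So for some $p\in\{\ell_\sigma,\phi_1\}$,
$$(\lambda-\lambda_0)\,\pi_i(p-z)\ge\tfrac18|\lambda-\lambda_0|.$$
Using (11), (10) and the definitions of $\varepsilon$ and $\delta$, we obtain
$$\begin{aligned}\pi_i(H(z)-H_0(z))&=\pi_i(H(p)-v_p)-(\lambda-\lambda_0)\,\pi_i(p-z)\\&\le\varepsilon(H_0(p))-\tfrac18|\lambda-\lambda_0|\\&=\varepsilon(H_0(z))-\gamma\lambda_0\,g(p-z)-\tfrac18|\lambda-\lambda_0|\\&\le\varepsilon(H_0(z))-\delta\lambda_0-\delta|\lambda-\lambda_0|\\&\le\varepsilon(H_0(z))-\delta\lambda.\end{aligned}$$
This holds for every state $i$, and $H_0(z)\in Z$. Hence $f(H(z))\le-\delta\lambda$, contradicting (8). So (2) holds, which completes the proof for $d=3$.

*More states.* For $d>3$, extend every option in $\mathcal A$ and $S_\omega$ by repeating its third reward. The extended assessment is consistent, as we can spread the third mass evenly over the states $3,\dots,d$. The covering in Lemma 14 is preserved. For refused inputs, replace $f$ by
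$$u\mapsto f\Big(u_1,\ u_2,\ \frac1{d-2}\sum_{i\ge3}u_i\Big).$$
This function satisfies the hypotheses of Lemma 12 for the extended assessment, and $0$ still maximises it on $S_\omega\cup\{0\}$. ∎

### The remaining proofs

**Proof of Corollary 7.** In case 1 of Theorem 6 we have $S\in\operatorname{Ex}_{\mathcal D}(\mathcal A)$, and in case 2 we have $S\notin\operatorname{Ex}_{\mathcal D}(\mathcal A)$. A decision procedure would therefore contradict that theorem. ∎

**Proof of Corollary 8.** We have $S\notin\operatorname{Ex}_{\mathcal D}(\mathcal A)$ if and only if there are sets $V_A\subseteq A\setminus\{0\}$, for $A\in\mathcal A$, and a set $V$ with $0\in V\subseteq S\cup\{0\}$, such that some $C\in\mathcal D$ satisfies
$$C(A\cup\{0\})=V_A\ \text{ for all }A\in\mathcal A\qquad\text{and}\qquad C(S\cup\{0\})=V.$$
There are only finitely many ways to choose these sets. A test for exactly observed choices would therefore decide membership in $\operatorname{Ex}_{\mathcal D}(\mathcal A)$, contradicting Corollary 7 or Theorem 5. ∎

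**Proof of Theorem 9.** A coherent choice function is weakly coherent. It satisfies $\mathrm S$ by $\mathrm C_3$, applied with $B=A$ and coefficients $(\lambda_u,0)$.

Conversely, let $C$ be continuous and weakly coherent, and let it satisfy $\mathrm S$. Write $K:=K_C$, which is closed under taking finite supersets by $\mathrm W_2$. We need to prove $\mathrm C_3$. We start with two observations about $A\in K$ and $T\in\mathscr Q$.

1. If $T-u\in K$ for every $u\in A\setminus T$, then $T\in K$. Indeed, $\{0\}\cup(A\setminus T)$ is then $K$-covered by $T$, and Lemma 10 applies.
2. If every $u\in A$ satisfies $u\le w$ for some $w\in T$, then $T\in K$. This follows from the first observation, $\mathrm W_1$ and $\mathrm W_2$.

Let $A$, $B$ and $(\lambda_{uv},\mu_{uv})$ be as in $\mathrm C_3$, and let $T$ be the resulting set of combinations. We identify real numbers with constant options. By continuity, $A-\epsilon$ and $B-\epsilon$ belong to $K$ for all small enough $\epsilon>0$. Fix such an $\epsilon$.

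For $\theta>0$, put $\lambda'_{uv}:=\lambda_{uv}+\theta$ and $\mu'_{uv}:=\mu_{uv}+\theta$. Since $\lambda_{uv}+\mu_{uv}>0$, we can choose $\theta$ so small that, for all $u\in A$ and $v\in B$,
$$\lambda'_{uv}(u-\epsilon)+\mu'_{uv}(v-\epsilon)\le\lambda_{uv}u+\mu_{uv}v.\tag{12}$$
Consider the set
$$T':=\Big\{(u-\epsilon)+\frac{\mu'_{uv}}{\lambda'_{uv}}(v-\epsilon):u\in A,\ v\in B\Big\}.$$
For each $u\in A$, the set $T'-(u-\epsilon)$ includes a separately rescaled version of $B-\epsilon$, so it belongs to $K$ by $\mathrm S$. The first observation, applied to $A-\epsilon$, gives $T'\in K$.

For each option in $T'$, select a pair $(u,v)$ that produces it and multiply the option by $\lambda'_{uv}$. By $\mathrm S$, the resulting set belongs to $K$. By (12) and the second observation, $T\in K$. So $C$ is coherent.

For the second statement, $\operatorname{Ex}(\mathcal A)\subseteq\operatorname{Ex}_{\mathcal S}(\mathcal A)$ because all members of $\mathcal S$ are coherent. Now let $\mathcal A=\{A_1,\dots,A_n\}$ and $S\notin\operatorname{Ex}(\mathcal A)$. By Theorem 1, $S$ contains no option $s>0$. If $n\ge1$, there are moreover $u_j\in A_j$ such that $\sum_j\lambda_ju_j\le s$ fails for all $\boldsymbol\lambda\in\mathbb R^{n,+}$ and all $s\in S\cup\{0\}$.

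Let $\Pi$ be the convex hull of these $u_j$ and the $d$ unit vectors. For every $s\in S\cup\{0\}$, the compact set $\Pi$ is then disjoint from the closed cone $\{cs:c\ge0\}$. By strict separation, there is a linear functional $E_s$ that is positive on $\Pi$ and has $E_s(s)\le0$.

Let $u\prec v$ mean that $E_s(v-u)>0$ for all $s\in S\cup\{0\}$. This is a strict partial vector order that extends $<$, so choosing its undominated options defines a coherent $C$. The order is an open subset of $\mathscr V^2$, so $C$ is continuous. Finally, $\mathcal A\subseteq K_C$ because $0\prec u_j$ for all $j$, and $S\notin K_C$ because no $s\in S$ satisfies $0\prec s$. Hence $S\notin\operatorname{Ex}_{\mathcal S}(\mathcal A)$. ∎
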